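# The convergence rate of expected improvement under its own prior

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast expected improvement (EI) converges when evaluations are exact and the objective is drawn from the Matérn prior that the algorithm uses. In dimension $d$ with smoothness $\nu$, we show that the regret and the posterior expected regret after $n$ evaluations are almost surely at most $\exp(-cn^{2\nu/(2\nu+d)})$ for large $n$. For $\nu>2$ the bound improves to $\exp(-cn^{2\nu/d})$. These exponents are optimal for the posterior expected regret among all sequential strategies: the second whenever $\nu>2$, and the first when $\nu<2$ and the maximizer is interior. We also show that the mean regret of EI falls faster than every power of $n$, which no nonadaptive design can match.

## 1 Introduction

Expected improvement [11, 10] has long been the default method for optimizing expensive functions. It places a Gaussian prior on the objective and evaluates the point that is expected to raise the best observed value the most. Its rate of convergence under that same prior has remained unknown. The standard bounds [4] are polynomial, and they concern functions in the reproducing kernel Hilbert space of the prior, a set of prior probability zero.

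Bect, Bachoc and Ginsbourger [2] studied EI as a *stepwise uncertainty reduction* strategy, one that greedily reduces a measure of residual uncertainty. For EI this measure is the posterior expected regret, and they proved that it tends to zero almost surely. They noted that space-filling designs have the same guarantee, and that convergence rates are needed to justify the sequential strategies. They left these rates open.

We answer their question for EI with Matérn priors. We give almost-sure upper bounds for every smoothness $\nu$, and lower bounds with matching exponents for $\nu\ne2$. The algorithm is unmodified, with no forced exploration. The proof combines a bound on the number of near-optimal cubes of a Matérn path, an inequality that turns small expected improvement into small regret, and a count of the evaluations made at points of large variance.

## 2 Expected Improvement

Let $X=[0,1]^d$ and $\nu>0$. Let $f$ be a continuous, centered, stationary Gaussian process on $\mathbb R^d$ with unit variance. We assume that its spectral density lies between two positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$. This covers Matérn priors with any fixed length scales. The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm.

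A *strategy* fixes $x_1\in X$ and chooses each $x_{t+1}\in X$ as a measurable function of $f(x_1),\dots,f(x_t)$. Write $P_t$ and $E_t$ for conditioning on these values. Under $P_t$, the process is Gaussian, with the same mean $\mu_t$ and standard deviation $s_t$ as if the points had been fixed in advance [2]. Define

$$f^*=\max_X f,\qquad g(x)=f^*-f(x),\qquad M_t=\max_{i\le t}f(x_i).$$

The *regret* is $r_t=f^*-M_t$, and the *posterior expected regret* is $H_t=E_tr_t$.

Let $Z$ be standard normal and put $\rho(z)=E(Z-z)_+$. The expected improvement at $x$ is

$$\mathrm{EI}_t(x)=E_t(f(x)-M_t)_+=s_t(x)\,\rho\Big(\frac{M_t-\mu_t(x)}{s_t(x)}\Big),$$

where the last expression applies when $s_t(x)>0$. Put $\gamma_t=\max_X\mathrm{EI}_t$, so that $\gamma_t\le H_t$. We use the elementary bounds

$$(\mu_t-M_t)_+\le \mathrm{EI}_t\le(\mu_t-M_t)_++s_t, \tag{1}$$

$$c(1+z)^{-2}e^{-z^2/2}\le\rho(z)\le P(Z>z)\le e^{-z^2/2}\qquad(z\ge0). \tag{2}$$

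Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the prior and may change from line to line.

**Algorithm 1** Expected improvement
> evaluate $f(x_1)$
> **for** $t=1,2,\dots$ **do**
> &emsp;choose $x_{t+1}\in\arg\max_X\mathrm{EI}_t$, breaking ties by any measurable rule
> &emsp;evaluate $f(x_{t+1})$

### 2.1 The New Rates

**Theorem 2.1** *Algorithm 1 has the following guarantees.*

*(a) For every $\nu>0$, almost surely, $\max\{r_n,H_n\}\le\exp(-cn^{2\nu/(2\nu+d)})$ for all large $n$.*

*(b) If $\nu>2$, then almost surely there is a random $c>0$ such that $\max\{r_n,H_n\}\le\exp(-cn^{2\nu/d})$ for all large $n$.*

*(c) For every $\nu>0$ and $n\ge1$, $Er_n\le C\exp(-cn^{2\nu/(4\nu+d)})$.*

**Theorem 2.2** *Every strategy obeys the following bounds.*

*(a) If $\nu<2$, then almost surely on the event that $f$ is maximized in the interior of $X$, $H_n\ge\exp(-Cn^{2\nu/(2\nu+d)})$ for all large $n$.*

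*(b) Almost surely there is a random $C<\infty$ such that $H_n\ge\exp(-Cn^{2\nu/d})$ for all $n$.*

*(c) If the $n\ge2$ points are fixed in advance, then $Er_n\ge c(n\log n)^{-\nu/d}$.*

For the common Matérn-5/2 prior, these results improve the guarantee $H_n\to0$ of [2] to $H_n=\exp(-\Theta(n^{5/d}))$. The event in Theorem 2.2(a) has positive probability, because the prior has full support in $C(X)$.

### 2.2 Local Approximation

We use two standard facts about a bounded, separable, centered Gaussian process $G$ [1].

- *Dudley's bound.* If $G$ is indexed by the unit cube, $EG(x)^2\le v^2$ and $E(G(x)-G(y))^2\le v^2|x-y|^{2a}$, then $E\sup|G|\le C_{a,d}\,v$.
- *The Borell–TIS inequality.* If all variances are at most $v^2$, then $P(\sup G>E\sup G+u)\le e^{-u^2/(2v^2)}$ for $u\ge0$.

Put $\epsilon_j=2^{-j\nu}$. For a cube $Q$ of side $h$, put $\epsilon(Q)=h^\nu$. Fix a set of nodes in the unit cube that is unisolvent for polynomials of degree at most $\lfloor\nu\rfloor$. Let $\Pi_Q$ be interpolation at these nodes, rescaled to $Q$, and put $\Delta_Q(\phi)=\sup_Q|\phi-\Pi_Q\phi|$.

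**Lemma 2.3** *(a) For every cube of side at most one, $E\Delta_Q(f)\le C\epsilon(Q)$ and $E_t\Delta_Q(f-\mu_t)\le C\epsilon(Q)$.*

*(b) If $Q_j$ has side $2^{-j}$, then $\sum_{j\ge0}(\Delta_{Q_j}(\phi)/\epsilon_j)^2\le C\|\phi\|_{\mathcal H}^2$.*

*(c) For $x\in X$, $s_t(x)\ge c\min_{i\le t}|x-x_i|^\nu$.*

*Proof.* Let $p=\lfloor\nu\rfloor+1$ and $0<a<\min\{\nu,1\}$. Consider the interpolation error of $e^{i\omega\cdot x}$ on a cube of side $h$, rescaled to the unit cube. Its supremum is at most $C\min\{|h\omega|^p,1\}$, and its $a$-Hölder norm is at most $C\min\{|h\omega|^p,|h\omega|^a\}$. For $|h\omega|\le1$ this is Taylor's theorem, and otherwise it follows from boundedness of the interpolation operator.

Since $a<\nu<p$,
$$\int\min\{|h\omega|^{2p},|h\omega|^{2a}\}\,|\omega|^{-2\nu-d}d\omega=Ch^{2\nu}.$$
Dudley's bound now gives the first part of (a). For fixed evaluation points, $f$ is the sum of the independent centered processes $f-\mu_t$ and $\mu_t$. Jensen's inequality gives the second part.

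For (b), split frequency space into the unit ball and dyadic shells. Let $a_i$ be the Sobolev norm of the part of $\phi$ in the $i$th piece. By Cauchy–Schwarz, the integral of $|\hat\phi|$ over that piece is at most $C2^{-i\nu}a_i$. Hence
$$\Delta_{Q_j}(\phi)/\epsilon_j\le C\sum_i\min\{2^{-(i-j)\nu},2^{-(j-i)(p-\nu)}\}\,a_i,$$
and Young's convolution inequality applies.

For (c), $s_t(x)$ is the largest value at $x$ of a function in the unit ball of $\mathcal H$ that vanishes at $x_1,\dots,x_t$. A smooth bump of height one and radius $h\le\sqrt d$ has norm at most $Ch^{-\nu}$. ∎

## 3 Counting Evaluations

A *cube of level $j$* is a closed dyadic subcube of $X$ with side $2^{-j}$. A *tree* is a finite set of such cubes that contains $X$ and the parent of each other member.

Let $N_j(a)$ be the number of level-$j$ cubes with $\min_Qg\le a\epsilon_j$. For fixed $a$, the cubes counted at levels $0,\dots,J$ form a tree.

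### 3.1 Evaluations with Large Variance

For points $y_1,y_2,\dots\in X$, let $\sigma_i$ be the standard deviation of $f(y_i)$ given $f(y_1),\dots,f(y_{i-1})$, computed with the points held fixed. The next lemma is a deterministic fact about the covariance, so it may be applied to random points and trees.

**Lemma 3.1** *There is a constant $C_0$ such that, for any tree $\mathcal T$ and cubes $Q_i\in\mathcal T$ with $y_i\in Q_i$,*
$$\sum_i\log_+\frac{\sigma_i}{C_0\epsilon(Q_i)}\le C|\mathcal T|.$$

*Proof.* For $Q\in\mathcal T$, let $Y_Q$ be the vector of values of $f/\epsilon(Q)$ at the nodes of $Q$, plus independent standard normal noise. By Lemma 2.3(a), for each $x\in Q$ some linear function of $Y_Q$ predicts $f(x)$ with root mean square error at most $C_0\epsilon(Q)$.

Each coordinate of $Y_Q$ therefore has bounded variance given the vector of the parent cube. The coordinates at the root have bounded variance too. For $Y=(Y_Q)_{Q\in\mathcal T}$, this gives $\det\operatorname{Cov}(Y)\le C^{|\mathcal T|}$.

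Let $V_i$ be the covariance of $Y$ given $f(y_1),\dots,f(y_i)$. The added noise ensures $V_i\succeq I$. If $\sigma_i=0$, then $V_i=V_{i-1}$. Otherwise, factoring the joint conditional determinant of $(Y,f(y_i))$ in both orders gives
$$\frac{\det V_{i-1}}{\det V_i}=\frac{\sigma_i^2}{\operatorname{Var}(f(y_i)\mid Y,f(y_1),\dots,f(y_{i-1}))}\ge\max\Big\{1,\frac{\sigma_i^2}{C_0^2\epsilon(Q_i)^2}\Big\}.$$
Take logarithms and sum. ∎

**Corollary 3.2** *For $a\ge1$, the number of indices with $\sigma_i\ge\max\{g(y_i)/a,\epsilon_J\}$ is at most $C\sum_{j\le J}N_j(2^\nu a)$.*

*Proof.* For such an index, choose $j\le J$ with $\epsilon_j\le\sigma_i\le2^\nu\epsilon_j$. Then $y_i$ lies in a cube counted by $N_j(2^\nu a)$. Take the tree of all these counted cubes and add their descendants for $\ell$ generations, where $\ell$ is a constant with $2^{\ell\nu}\ge eC_0$. Its size grows by a constant factor, and each index contributes at least one in Lemma 3.1. ∎

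### 3.2 The Number of Near-Optimal Cubes

A cube on which $f$ comes close to a fixed level has a constant chance of crossing it. Many such cubes are therefore unlikely to stay below the maximum.

**Lemma 3.3** *There is $\eta\in(0,1)$ such that $T_j=N_j(\eta)$ and $S_J=\sum_{j=0}^JT_j$ satisfy*
$$P(S_J\ge m)\le C2^{J\nu}e^{-cm}\qquad(m\ge1).$$

*Proof.* **Extracting independent bumps.** Fix a smooth $\psi$ with $0\le\psi\le1$ that equals one on the unit cube and is supported in the concentric cube of side two. For $Q$ of level at most $J$, let $\psi_Q$ be $c_0\epsilon(Q)$ times the copy of $\psi$ rescaled to $Q$.

Let $\phi_j$ be a combination of level-$j$ bumps with coefficient vector $a_j$. Its Sobolev norms of orders $\nu+d/2\pm1/2$ are at most $Cc_02^{\pm j/2}|a_j|$. Indeed, the corresponding bounds at integer orders follow from scaling and bounded overlap, and interpolation gives the rest. The inner product of $\phi_i$ and $\phi_j$ at order $\nu+d/2$ is thus at most $Cc_0^22^{-|i-j|/2}|a_i||a_j|$ in absolute value. For small $c_0<1$,
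$$\Big\|\sum_Qa_Q\psi_Q\Big\|_{\mathcal H}^2\le\sum_Qa_Q^2.$$

Taking adjoints shows that the covariance of $f$ minus $\sum_Q\psi_Q\otimes\psi_Q$ is positive semidefinite. We may therefore write
$$f=\tilde f+\sum_Q\zeta_Q\psi_Q,$$
where the $\zeta_Q$ are standard normal and independent of each other and of $\tilde f$. Set $\eta=c_0/8$.

**Selecting cubes.** There are at most $2^{2^dm}$ trees with $m$ cubes. For a large constant $K$, a union bound shows that, with probability at least $1-e^{-m}$, each of them has at least $m/2$ cubes with $\zeta_Q\le K$. Also $|f^*|\le m$ with probability at least $1-Ce^{-cm}$. Suppose that both events hold and that $S_J\ge m$.

Round $f^*$ up to a multiple $u$ of $\eta\epsilon_J$. There are at most $Cm2^{J\nu}$ possible values of $u$. We have $f\le u$ on $X$, and at least $m/2$ cubes satisfy
$$\zeta_Q\le K,\qquad\max_Qf\ge u-2\eta\epsilon(Q). \tag{3}$$

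Choose a constant $\ell$ with $\sum_{i\ge1}2^{-i\ell\nu}\le1/4$. Partition the cubes into a constant number of classes so that, within a class, levels agree modulo $\ell$ and bumps of equal level have disjoint supports. For some class $\mathcal C$ and parity $\pi$, at least $cm$ cubes in $\mathcal C$ satisfy (3) and $\lfloor\zeta_Q\rfloor\equiv\pi\pmod 2$. Call these cubes *selected*.

**A sequence of trials.** Fix $u,\mathcal C,\pi$. For $Q\in\mathcal C$, write $\zeta_Q=\zeta'_Q+b_Q$, where $b_Q\in\{0,1\}$ and $\lfloor\zeta'_Q\rfloor\equiv\pi$. Condition on $\tilde f$, the coefficients outside $\mathcal C$, and all $\zeta'_Q$. The bits are then independent, with
$$P(b_Q=1)=(1+e^{\zeta'_Q+1/2})^{-1}.$$
This is at least a constant $p_0>0$ when $\zeta'_Q\le K$.

Reveal the bits in order of increasing level. Just before revealing $b_Q$, let $f_Q$ be $f$ with all unrevealed bits set to zero. Call $Q$ a *trial* if $\zeta'_Q\le K$ and $\max_Qf_Q>u-c_0\epsilon(Q)$. The bumps are nonnegative, so $b_Q=1$ at a trial forces $f^*>u$. The probability that $f^*\le u$ and there are at least $cm$ trials is therefore at most $(1-p_0)^{cm}$.

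Every selected cube is a trial. Its own bit is zero, and the other unrevealed bumps add at most $c_0\epsilon(Q)/4$ on it. By (3), $\max_Qf_Q\ge u-c_0\epsilon(Q)/2$. A union bound over $u,\mathcal C,\pi$ finishes the proof. ∎

Note that $T_j\ge1$, and set $T_j=1$ for $j<0$. Passing to ancestors gives
$$N_j(a)\le2^{\ell d}T_{j-\ell}\quad\text{if }a\le\eta2^{\ell\nu},\qquad\text{and so}\qquad\sum_{j\le J}N_j(a)\le Ca^{d/\nu}S_J\quad(a\ge1). \tag{4}$$

### 3.3 From Small Improvement to Small Regret

**Lemma 3.4** *For each $\theta\in(0,1/4]$ there are $q\in(0,1)$ and $C_\theta$ with the following property. Put $W_k=\sum_{i\ge0}q^iT_{k-i}$ for $k\ge0$. Whenever $\gamma_t\le\epsilon_k$,*
$$P_t(r_t>R\epsilon_k)\le C_\theta R^{-(1-\theta)}E_tW_k\qquad\text{for all }R>0.$$

*Proof.* Constants here may depend on $\theta$. The claim is trivial for $R<2$, since $W_k\ge1$. For $R\ge2$, put
$$r=R\epsilon_k,\qquad w(x)=\max\{s_t(x),\epsilon_k\},\qquad z(x)=\frac{M_t+r-\mu_t(x)}{w(x)}.$$
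By (1), $\mu_t\le M_t+\epsilon_k$, so $z>0$.

A *cell of level $j\le k$* is a nonempty set $A=\{x\in Q:\epsilon_{j+1}<w(x)\le\epsilon_j\}$, where $Q$ has level $j$. The cells cover $X$. Write $z_A=\inf_Az$.

**One cell.** Under $P_t$ we can write $\Pi_Q(f-\mu_t)(x)=v(x)\cdot\zeta$, where $\zeta$ is a standard normal vector of fixed dimension. On $A$, Lemma 2.3(a) gives $|v(x)|\le s_t(x)+C\epsilon_j\le Cw(x)$. Hence
$$E_t\sup_A\frac{f-\mu_t}{w}\le CE|\zeta|+\frac{E_t\Delta_Q(f-\mu_t)}{\epsilon_{j+1}}\le C.$$
The normalized process has variance at most one, so Borell–TIS yields
$$P_t(\sup_Af>M_t+r)\le e^{-(z_A-C)_+^2/2}. \tag{5}$$

For $x\in A$, we have $0\le w(x)-s_t(x)\le\epsilon_k$, and therefore
$$2\epsilon_k\ge E_Z(\mu_t(x)+w(x)Z-M_t)_+\ge rP(Z>z(x))+w(x)\rho(z(x)).$$
By (2), $(1+z_A)^{-2}e^{-z_A^2/2}\le C\epsilon_k/\max\{r,\epsilon_j\}$. The right side of (5) is at most
$$C\big[(1+z_A)^{-2}e^{-z_A^2/2}\big]^{1-\theta/2}e^{-\theta z_A^2/8}.$$
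Combining these bounds,
$$P_t(\sup_Af>M_t+r)\le CR^{-(1-\theta)}\,2^{-(k-j)\nu\theta/2}\,e^{-\theta z_A^2/8}. \tag{6}$$

**The number of cells.** Assume for now that $P_t(r_t\le2r)\ge1/2$. Let $a\ge1$, and suppose that a level-$j$ cell contains a point $x$ with $z(x)<a$. Then $M_t+r-\mu_t(x)\le a\epsilon_j$, which also gives $r\le(a+1)\epsilon_j$.

With conditional probability at least $1/2-P(Z>1)>1/3$, both $r_t\le2r$ and $f(x)\ge\mu_t(x)-\epsilon_j$ hold. In that case
$$g(x)\le(M_t+r-\mu_t(x))+r+\epsilon_j\le4a\epsilon_j.$$
So at most $3E_tN_j(4a)$ cells of level $j$ have $z_A<a$.

Group the cells by the least $\ell\ge0$ with $z_A<2^{\ell\nu}$. By (4), such a group contains at most $C2^{\ell d}E_tT_{j-\ell-\ell_0}$ cells of level $j$, where $\ell_0$ is a constant. Within the group, $e^{-\theta z_A^2/8}\le C2^{-\ell(d+1)}$. Summing (6) gives
$$P_t(r_t>r)\le CR^{-(1-\theta)}\sum_{j=0}^k\sum_{\ell\ge0}2^{-(k-j)\nu\theta/2}2^{-\ell}E_tT_{j-\ell-\ell_0}.$$
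This is the claim, for any $q$ with $\max\{2^{-\nu\theta/2},1/2\}<q<1$.

**Removing the assumption.** Let $\bar r$ be the least $r\ge0$ with $P_t(r_t\le2r)\ge1/2$. The bound is proved for all positive $r\ge\bar r$. If $\bar r>0$, then $P_t(r_t>\bar r)\ge1/2$, so the bound is at least $1/2$ at $\bar r$ and at every smaller $r$. Doubling the constant covers these values. ∎

### 3.4 The Time to Reach Small Improvement

From here through Section 5, the points are those of Algorithm 1. By Lemma 2.3(c), $\gamma_t>0$ and no point is repeated. The innovations
$$\xi_{t+1}=\frac{f(x_{t+1})-\mu_t(x_{t+1})}{s_t(x_{t+1})}$$
are standard normal given the past. If $\gamma_t>\epsilon_J$ with $J\ge1$, then (2) and $s_t\le1$ imply $M_t-\mu_t(x_{t+1})\le C\sqrt J\,s_t(x_{t+1})$. Thus
$$g(x_{t+1})\le r_t+(C\sqrt J+|\xi_{t+1}|)\,s_t(x_{t+1}). \tag{7}$$

Fix a starting time $t_0\ge1$, and let $\tau_k$ be the first $t\ge t_0$ with $\gamma_t\le\epsilon_k$. These times are finite, because $E_t(M_{t+1}-M_t)=\gamma_t$ and so $\sum_tE\gamma_t\le Er_1$. *Stage $k$* consists of the times $\tau_k\le t<\tau_{k+1}$.

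Put $U_J=S_J+r_1$ and $n_J=J^{1+d/(2\nu)}$. Since $r_1$ has Gaussian tails, Lemma 3.3 gives $Ee^{cU_J}\le C2^{J\nu}$. By the inequalities of Jensen, Markov and Doob, there is a constant $B$ such that, for $J\ge1$,
$$EU_J\le BJ,\qquad P(U_J>BJ)\le e^{-J},\qquad P(\sup_tE_tU_J>BJ)\le e^{-J}. \tag{8}$$

**Proposition 3.5** *There is a constant $C_1$ such that, for all large $J$ and every $t_0$, on the event $E_{t_0}U_J\le BJ$,*
$$P_{t_0}(\tau_J-t_0>C_1n_J,\ U_J\le4BJ)\le CJ^{-c}.$$

*Proof.* Take $\theta=\min\{1/4,d/(48\nu)\}$ and $\Lambda=J^4$. Since $\sum_{k<J}W_k\le CS_J$, Lemma 3.4 shows that, except with conditional probability $CJ^{-2}$,
$$r_{\tau_k}\le\Lambda\epsilon_k\qquad\text{for all }k<J. \tag{9}$$

Call a step $t$ of stage $k<J$ *small* if $s_t(x_{t+1})\le\Lambda\epsilon_k$ and $M_t-M_{\tau_k}\le\Lambda\epsilon_k$. This is known at time $t$. With $I_t=M_{t+1}-M_t$, every small step satisfies
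$$E_t\min\{I_t,\Lambda^3\epsilon_k\}\ge\epsilon_{k+1}/2.$$
To see this, consider two cases.

- If $\mu_t(x_{t+1})\ge M_t+\epsilon_k$, then $I_t\ge\epsilon_k$ with probability at least $1/2$.
- Otherwise $E_tI_t^2\le2\Lambda^2\epsilon_k^2$. Truncation then removes at most $2\epsilon_k/\Lambda$ from $E_tI_t=\gamma_t>\epsilon_{k+1}$.

The truncated improvements at the small steps of stage $k$ sum to at most $\min\{r_{\tau_k},2\Lambda^3\epsilon_k\}$. Integrating the tail in Lemma 3.4, the expected number of these steps is at most $C\Lambda^{3\theta}E_{t_0}W_k$. The sum over $k<J$ is at most $CJ^{1+d/(4\nu)}$.

Before $\tau_0$ we have $\gamma_t>1$, so $E_{t_0}(\tau_0-t_0)\le E_{t_0}r_1\le BJ$. By Markov's inequality, these initial steps and the small steps together number at most $n_J$, except with probability $CJ^{-d/(4\nu)}$.

Now consider the first $\lceil Jn_J\rceil$ steps from $t_0$. All their innovations are at most $\sqrt J$ in absolute value, except with probability $CJn_Je^{-J/2}$. Under (9), any of these steps that lies in a stage $k<J$ and is not small has
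$$s_t(x_{t+1})>\Lambda\epsilon_k\ge\max\{r_t,\epsilon_J\}.$$
By (7), it also has $g(x_{t+1})\le C\sqrt J\,s_t(x_{t+1})$. Corollary 3.2 and (4) bound the number of such steps by $CJ^{d/(2\nu)}S_J$.

If $U_J\le4BJ$, at most $C_1n_J$ of the steps considered therefore precede $\tau_J$. For $J>C_1$, this gives $\tau_J-t_0\le C_1n_J$. ∎

## 4 Application 1: Rates for Every Smoothness

We prove Theorem 2.1(a) and (c). Unless stated otherwise, take $t_0=1$.

Lemma 3.4 with $R=\epsilon_J^{-1/2}$, the bound $EW_J\le CJ$, and Cauchy–Schwarz give
$$Er_{\tau_J}\le\sqrt{\epsilon_J}+(Er_1^2)^{1/2}P(r_{\tau_J}>\sqrt{\epsilon_J})^{1/2}\le Ce^{-cJ}. \tag{10}$$
For $t\ge\tau_J$, we have $r_t\le r_{\tau_J}$ and $H_t\le E_tr_{\tau_J}$. Markov's inequality, Doob's inequality and Borel–Cantelli show that, almost surely, for all large $J$,
$$\max\{r_t,H_t\}\le e^{-cJ}\qquad\text{for every }t\ge\tau_J. \tag{11}$$

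Apply Borel–Cantelli to (8) and Proposition 3.5 along $J=2^i$. Since $\tau_J$ is nondecreasing, almost surely
$$\tau_J\le CJ^{1+d/(2\nu)}\qquad\text{for all large }J. \tag{12}$$
Together, (11) and (12) prove part (a).

For part (c), divide time into $J$ consecutive blocks of length $\lceil C_1n_J\rceil+1$, and apply Proposition 3.5 at the start $t_0$ of each. If $E_{t_0}U_J\le BJ$, then $P_{t_0}(U_J>4BJ)\le1/4$. For large $J$, the block therefore contains a time with $\gamma_t\le\epsilon_J$ with conditional probability at least $1/2$. By (8),
$$P(\tau_J>CJn_J)\le2^{-J}+e^{-J}.$$
Choose $J=\lfloor cn^{2\nu/(4\nu+d)}\rfloor$ so that $CJn_J\le n$. Then
$$Er_n\le Er_{\tau_J}+(Er_1^2)^{1/2}P(\tau_J>n)^{1/2}\le Ce^{-cJ}.\qquad∎$$

## 5 Application 2: Smooth Priors

When $\nu>2$, the error of local polynomial approximation is much smaller than the drop of $f$ near its maximum. An evaluation there contributes a large amount in Lemma 3.1, so few such evaluations can occur. Constants in this section may depend on the sample path.

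### 5.1 Two Preliminary Facts

**Lemma 5.1** *Almost surely, $f$ has a unique maximizer $x^*$, and $g(x)\ge c|x-x^*|^2$ on $X$.*

*Proof.* The coordinate functions on $X$ extend to members of $\mathcal H$. As in Lemma 3.3, we may write $f(x)=\tilde f(x)+v\cdot x$ on $X$, with $v$ a nondegenerate Gaussian vector independent of $\tilde f$.

The function $F(v)=\max_X(\tilde f(x)+v\cdot x)$ is convex and Lipschitz. By Alexandrov's theorem [7], a convex function has a second-order Taylor expansion at almost every point. At such a $v$, the maximizer is $x^*=\nabla F(v)$, and
$$F(v+w)\le F(v)+w\cdot x^*+C|w|^2.$$
The Lipschitz property extends this inequality from small $w$ to all $w$. Since $F(v+w)\ge f(x)+w\cdot x$, we obtain $g(x)\ge w\cdot(x-x^*)-C|w|^2$. Take $w=(x-x^*)/(2C)$. ∎

EI may evaluate a point whose value is almost known, simply to collect the improvement. The next lemma limits what two successive steps of this kind can achieve.

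**Lemma 5.2** *Let $b_t=\max\{s_t(x_{t+1}),s_t(x_{t+2})\}$. Then $\gamma_{t+1}\le2(1+|\xi_{t+1}|)b_t$.*

*Proof.* Write $\xi=|\xi_{t+1}|$. By (1), $M_t+\gamma_t\le M_{t+1}+(1+\xi)b_t$. The Gaussian update satisfies $|\mu_{t+1}-\mu_t|\le\xi s_t$, and $\mu_t\le M_t+\gamma_t$. Hence
$$\mu_{t+1}(x_{t+2})\le M_t+\gamma_t+\xi b_t\le M_{t+1}+(1+2\xi)b_t.$$
Apply (1) at time $t+1$, using $s_{t+1}\le s_t$. ∎

### 5.2 Proof of Theorem 2.1(b)

By (11), it suffices to show that $\tau_J\le CJ^{d/(2\nu)}$ for large $J$.

Let $k(t)$ be the stage containing $t$. It is nondecreasing and tends to infinity. Lemma 3.4 gives $P(r_{\tau_k}>k^4\epsilon_k)\le Ck^{-2}$. Also, $|\xi_t|\le2\sqrt{\log t}$ eventually. By Borel–Cantelli and (12), almost surely, for all large $t$,
$$r_t\le k(t)^4\epsilon_{k(t)},\qquad|\xi_{t+1}|\le\sqrt{k(t)}. \tag{13}$$

Fix $2/\nu<\lambda<\lambda'<1$. Consider the even times $t$ with $t+1<\tau_J$. Discard a finite initial segment so that (13) holds. Also discard those with $k(t)<\lambda'k(t+1)$. There are $O(\log J)$ of these, since each raises the stage by a constant factor.

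For each remaining $t$, put $k'=k(t+1)$ and choose $y_t\in\{x_{t+1},x_{t+2}\}$ with $s_t(y_t)=b_t$. Lemma 5.2 and (13) give
$$b_t\ge\frac{\epsilon_{k'+1}}{4\sqrt{k'}}\ge\frac{\epsilon_J}{4\sqrt J},\qquad r_t\le(k')^4\epsilon_{k'}^{\lambda'}\le Cb_t^\lambda.$$
Applying (7) at time $t$ or $t+1$ yields
$$g(y_t)\le C(b_t^\lambda+\sqrt J\,b_t). \tag{14}$$
All earlier points of the sequence $(y_t)$ belong to $\{x_1,\dots,x_t\}$. Its successive conditional standard deviations are therefore at least $b_t$.

Put $\bar b=J^{-1/(2-2\lambda)}$, the value at which the two terms of (14) agree.

**Times with $b_t\ge\bar b$.** Here $g(y_t)\le C\sqrt J\,b_t$. Corollary 3.2 bounds their number by $C\sum_{j\le C\log J}N_j(a)$, where $a=C\sqrt J$. By Lemma 5.1,
$$N_j(a)\le\min\Big\{2^{jd},\ C\big(1+\sqrt a\,2^{-j(\nu/2-1)}\big)^d\Big\}.$$
Use the first bound when $2^{j\nu}\le a$ and the second otherwise. Since $\nu>2$, the sum is at most $C(a^{d/\nu}+\log J)\le CJ^{d/(2\nu)}$.

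**Times with $b_t<\bar b$.** Here (14) and Lemma 5.1 give $|y_t-x^*|^\nu\le Cb_t^{1+\kappa}$, where $\kappa=\min\{1,\lambda\nu/2-1\}>0$. Split these times into ranges $\beta^2<b_t\le\beta$, with $\beta=\bar b^{\,2^i}$. The lower bound on $b_t$ leaves $O(\log J)$ nonempty ranges.

For one range, take the tree of cubes $Q$ that have $\epsilon(Q)\ge\beta^4$ and lie within one side length of $x^*$. Its size is at most $C\log(1/\beta)$. Each $y_t$ in the range lies in a cube of this tree with
$$\epsilon(Q)\le C\max\{|y_t-x^*|^\nu,\beta^4\}\le Cb_t^{1+\kappa}.$$
For large $J$, its contribution in Lemma 3.1 is at least $(\kappa/2)\log(1/\beta)$. Each range therefore contains $O(1)$ times.

Adding the counts gives $\tau_J\le C(J^{d/(2\nu)}+\log J)\le CJ^{d/(2\nu)}$. ∎

## 6 Lower Bounds

### 6.1 Proof of Theorem 2.2(a)

For $y\in2^{-J}\mathbb Z^d\cap X$, let $Q_j(y)$ be the cube centered at $y$ with side $2^{2-j}$. Put
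$$D_y(\phi)=\sum_{J/2<j\le J}\Delta_{Q_j(y)}(\phi)/\epsilon_j.$$
Lemma 2.3 gives $ED_y(f)\le CJ$ and $D_y(\phi)\le C\sqrt J\|\phi\|_{\mathcal H}$. Thus $D_y(f)$ is a supremum of centered Gaussian variables with variances at most $CJ$. By Borell–TIS, a union bound and Borel–Cantelli, there is a constant $K$ such that, almost surely, $\max_yD_y(f)\le KJ$ for all large $J$.

Suppose that $x^*$ is interior, and choose $y$ nearest to it. At least $J/4$ levels in the sum have $\Delta_{Q_j(y)}(f)\le4K\epsilon_j$. Call them *good*. The ball $B_j=\{x:\|x-x^*\|_\infty\le2^{-j}\}$ lies in $Q_j(y)$, and in $X$ for large $J$. Since $\nu<2$, the interpolant is affine. For a good level and $x\in B_j$,
$$g(x)\le2f(x^*)-f(x)-f(2x^*-x)\le16K\epsilon_j.$$

Let $t$ be the first time at which $H_t\le e^{-AJ}$, where the constant $A$ is chosen below. We claim that $t\ge cn_J$ for all large $J$, and may assume that $t$ is finite.

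Apply a conditional union bound at this stopping time, followed by Borel–Cantelli. For a constant $C_2$ independent of $A$, almost surely, for all large $J$,
$$f(x)-\mu_t(x)\le C_2\sqrt J\,s_t(x)\qquad\text{for all }x\in2^{-2J}\mathbb Z^d\cap X.$$
Suppose that a point of this grid in a good $B_j$ had $s_t(x)\ge\epsilon_j/\sqrt J$. Then $M_t-\mu_t(x)\le(16K+C_2)\sqrt J\,s_t(x)$. For large $A$, (2) would give $H_t\ge\mathrm{EI}_t(x)>e^{-AJ}$, a contradiction.

By Lemma 2.3(c), every grid point in a good $B_j$ is therefore within $\delta_j=C2^{-j}J^{-1/(2\nu)}$ of an evaluated point. For large $J$, the shell $B_j\setminus B_{j+1}$ contains $cJ^{d/(2\nu)}$ disjoint balls of radius $2\delta_j$. Each has a grid point within $\delta_j$ of its center, and so contains an evaluated point. The shells are disjoint, which proves $t\ge cn_J$. Taking $J=\lceil Cn^{2\nu/(2\nu+d)}\rceil$ gives the result. ∎

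### 6.2 Proof of Theorem 2.2(b)

Some $x\in X$ is at distance at least $cn^{-1/d}$ from all evaluated points. Lemma 2.3(c) gives $s_n(x)\ge cn^{-\nu/d}$. Moreover,
$$M_n-\mu_n(x)\le\sup_X|f|+\sup_tE_t\sup_X|f|,$$
which is almost surely finite by Doob's inequality. Now use $H_n\ge\mathrm{EI}_n(x)$ and (2). ∎

### 6.3 Proof of Theorem 2.2(c)

Let $p(\delta)=P(f(0)\ge\max_{\|x\|_\infty\le1/4}f(x)-\delta)$. By stationarity, each point of $[0,1/4]^d$ is within $\delta$ of the maximum over that cube with probability at least $p(\delta)$. Lemma 3.3, applied to $f(\cdot/4)$, bounds the expected volume of such points. It gives $p(\delta)\le C\delta^{d/\nu}\log(1/\delta)$ for small $\delta$.

By full support, with some probability $p_1>0$ we have $g\ge1$ on $X\setminus[1/4,3/4]^d$. On that event, $r_n\le\delta<1$ requires one of the fixed points in $[1/4,3/4]^d$ to have $g\le\delta$. This has probability at most $np(\delta)$, which is at most $p_1/2$ for $\delta=c(n\log n)^{-\nu/d}$. Hence $Er_n\ge p_1\delta/2$. ∎

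## 7 Extensions

### 7.1 Inexact Maximization

Theorem 2.1(a) and (c) remain true if each chosen point attains only a fixed positive fraction of $\gamma_t$. Their proofs use the choice of point only through the lower bound on $\mathrm{EI}_t(x_{t+1})$, so only constants change. Part (b) uses exact maximization in Lemma 5.2.

### 7.2 Future Work: Remaining Gaps

Our almost-sure exponents do not match at $\nu=2$, and Theorem 2.2(a) does not cover boundary maximizers. The almost-sure lower bounds concern $H_n$. They do not prevent another strategy from having smaller realized regret.

We also do not claim that the exponent for the mean regret is sharp. Since $Er_n=EH_n$, for $\nu<2$ it lies between $2\nu/(4\nu+d)$ and $2\nu/(2\nu+d)$. All our results assume exact evaluations and a fixed, correctly specified prior.

## 8 Related Work

Consistency of EI under its prior was proved by Vazquez and Bect [15], and for all continuous Gaussian processes in [2]. Bull [4] obtained the rate $n^{-\min\{\nu,1\}/d}$, up to logarithms, over balls of $\mathcal H$. He also showed that no method beats $n^{-\nu/d}$ in that worst-case setting. Recent noiseless bounds for Thompson sampling [17] are likewise worst-case results. Yarotsky [18] obtained fast convergence of EI for analytic objectives in one dimension with the squared exponential kernel. We know of no earlier superpolynomial rate for EI on Matérn sample paths.

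Faster rates are known for specially designed algorithms. For Brownian motion, nonadaptive methods have error of order $n^{-1/2}$ [13]. Calvin, Hefter and Herzwurm [5] beat every power of $n$ adaptively, and Grill, Valko and Munos [8] reach accuracy $\delta$ with $O(\log^2(1/\delta))$ evaluations. For smooth priors, de Freitas, Smola and Zoghi [6] give a branch-and-bound method whose realized regret is nearly exponentially small at a fixed confidence level. Polynomial Bayesian bounds under Hölder assumptions appear in [9].

Several of our tools have precedents. Counting near-optimal cells is standard in optimistic optimization [12] and was used for Brownian paths in [8]. Charging uncertain observations to a monotone function of a covariance matrix appears with the trace in [16] and with the determinant in [14]. Lemma 3.1 is a multiscale form of the determinant argument. The use of Alexandrov's theorem to obtain generic quadratic growth follows [3].
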